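\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ez}{\mathcal{E}}
\newcommand{\Eh}{\hat{\mathcal{E}}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm e}}
\newcommand{\FDP}{\mathsf{FDP}}
\newcommand{\SNR}{\mathsf{SNR}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Counting Holes: Exact Limits of Zero Detection for Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zero detection asks for $\theta$ entries at which a signal vanishes, given $n$ linear measurements. We determine how well this can be done when both the measurement matrix and the decoder are arbitrary. For a Bernoulli--Gaussian signal with occupancy $\rho$, with or without group structure, the number of false discoveries stochastically dominates $(X-n)_+$, where $X\sim\Bin(n+\theta,\rho)$. An explicit family of matrices approaches this law, so it is the exact optimum in every dimension. The same method gives the optimal operating curve, Hamming error and mutual information for support recovery over all matrices. Adaptive measurements break the law, and lower the probability of error by a factor exponential in $n$. The bound on mean error rates still holds for them with $2n$ in place of $n$.
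\end{abstract}

\begin{IEEEkeywords}
Zero detection, white-space detection, support recovery, Bernoulli--Gaussian model, Harris inequality.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A signal with few active components can be reconstructed from far fewer linear measurements than its length \cite{CRT}. When a fraction $\rho$ of its $p$ entries are active and have continuous amplitudes, the threshold for reconstruction is $\rho p$ measurements \cite{WV}. Below that threshold the measurements still say something about the signal, and one can ask which decisions they support.

Yoo, Xie, Harms, Bajwa and Calderbank \cite{Yoo} singled out one such decision. A radio looking for white space needs only a short list of empty channels. They proposed listing the entries, or groups of entries, whose columns correlate least with the measurements. They bounded the probability of error and the false-discovery proportion of this rule under coherence conditions, and left heavily occupied signals open. Sharma and Murthy \cite{SM} later gave information-theoretic upper and lower bounds for finding inactive items with i.i.d.\ designs, mainly for group testing. Adaptive search for holes has been studied with channels sampled separately \cite{TCW} or in pairs \cite{GXL}.

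The closest converse results concern support recovery in large systems. Reeves and Gastpar showed that ignoring part of the signal, which they call rate sharing, gives the optimal trade-off between measurements and distortion for worst-case signals \cite{RG1} and can beat i.i.d.\ matrices \cite{RG2}. For a known amplitude distribution, their lower bound for arbitrary matrices vanishes as the signal-to-noise ratio (SNR) grows, and their bound that survives this limit assumes i.i.d.\ entries \cite{RG3}. Tulino, Caire, Verd\'u and Shamai \cite{TCVS} proved that the support error rate of a Bernoulli--Gaussian signal stays positive below the reconstruction threshold, for matrices that satisfy a freeness condition. To our knowledge, the optimum over all matrices has not been determined for this standard signal model, either for zero detection or for support recovery.

In this paper we ask: \emph{what is the best possible distribution of the number of mistakes in a list of $\theta$ holes, over all matrices with $n$ rows and all decoders?} The answer is the distribution obtained by taking $n+\theta$ channels and striking out up to $n$ occupied ones. The proof gives the decoder a random set of guaranteed holes. This set is built so that, once it is known, the measurements can only make the other channels look more occupied. Its size is then controlled by a polynomial identity. The construction uses the expansions of a determinant and of its reciprocal that underlie fermion and boson point processes \cite{Macchi,SS}, together with the Harris inequality \cite{Harris}. Sec.~\ref{sec:form} gives the models and two algorithms, Sec.~\ref{sec:guar} states the results, and Sec.~\ref{sec:num} evaluates them. Sec.~\ref{sec:conc} lists what remains open. All proofs are in the appendices.

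\section{Problem Formulation and Algorithms}\label{sec:form}
We write $[q]=\{1,\dots,q\}$, $t_+=\max(t,0)$ and $T-j=T\setminus\{j\}$. Logarithms are natural, and $h$ is the binary entropy function.

\subsection{Measurement Models}
\subsubsection{Non-group-structure model}
We observe
\[
y=Ax+w,\qquad A\in\C^{n\times p},\quad w\sim\CN(0,\sigma^2I),
\]
where $n\ge1$, $\sigma>0$, and $w$ is independent of $x$. The entries of $x$ are independent. Each is a centered complex Gaussian with probability $\rho\in(0,1)$ and is zero otherwise. We place no constraint on $A$, so the SNR may be arbitrarily high.

\subsubsection{Group-structure model}
Let $p=qr$, and split $x$ into groups $x_1,\dots,x_q\in\C^r$ and $A$ into matching blocks. Then
\[
y=\sum_{j\in S}A_jx_j+w .
\]
The occupied set $S$ contains each $j\in[q]$ independently with probability $\rho$. Given $S$, the vectors $x_j$, $j\in S$, are independent and $\CN(0,C_j)$, with known covariances $C_j\succ0$. The zero-support is $\Ez=[q]\setminus S$. The first model is the case $r=1$, so we state all results for groups.

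A \emph{scheme} is a matrix $A$ together with a decoder, possibly randomized, that maps $y$ to a set $\Eh\subseteq[q]$. In an \emph{adaptive scheme}, row $m$ of $A$ may also depend on $y_1,\dots,y_{m-1}$. All maps are assumed measurable.

\subsection{Zero detection algorithms}
Both algorithms use only the first entry of each group. Let $z_j$ be that entry, scaled to be $\CN(0,1)$ when $j\in S$.

Alg.~\ref{alg:scan} is non-adaptive. It has a length $N\le q$ and a precision $R\ge1$. With $\epsilon=2^{-n}/(5R^2)$ and $L=5R^2N^n\epsilon^{-N}$, its measurements are
\begin{equation}\label{eq:scan}
y_m=L\sum_{j=1}^{N}j^{\,m-1}\epsilon^{\,j}z_j+w_m,\qquad m\in[n].
\end{equation}
The decoder visits the groups in order, and cancels the occupied ones already found with a polynomial that vanishes on them. It combines three familiar devices: rate sharing \cite{RG1}, power shaping for successive detection \cite{FRG}, and Prony's annihilating polynomial.

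\begin{algorithm}
\caption{Zero detection by scanning (ZD-Scan)}\label{alg:scan}
\begin{algorithmic}[1]
\State Input: the measurements \eqref{eq:scan}. Set $J=\emptyset$.
\For{$j=1,\dots,N$, stopping once $|J|=n$}
\State Expand $Q(t)=\prod_{i\in J}(t-i)=\sum_{m=1}^n\kappa_mt^{m-1}$.
\State Compute $s_j=\sum_m\kappa_my_m\big/\big(L\epsilon^jQ(j)\big)$.
\State If $|s_j|>1/(2R)$, add $j$ to $J$.
\EndFor
\State Output $J$. When $N=n+\theta$, let $\Eh$ be the first $\theta$ elements of $[N]\setminus J$.
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:pair} is adaptive, and borrows from \cite{GXL} the idea of screening two channels by their sum. We state it for exact measurements; noise is treated in Appendix~\ref{app:3}.

\begin{algorithm}
\caption{Zero detection by pair screening (ZD-Pair)}\label{alg:pair}
\begin{algorithmic}[1]
\State Input: a budget of $n$ measurements and a list size $\theta$.
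\State As soon as a zero is found, stop and output any list of size $\theta$ that contains it.
\While{at least two measurements remain}
\State Measure $u=z_i+z_j$ for two unused indices $i,j$.
\State If $u=0$, then $i$ is a zero.
\State If $0<|u|^2\le\log16$, measure $z_i$, and check whether $z_i$ or $u-z_i$ is zero.
\EndWhile
\State If one measurement remains, check one unused $z_i$.
\State Output $\theta$ unused indices.
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}\label{sec:guar}
Let $V=|\Eh\cap S|$ be the number of false discoveries. For lists of size $\theta$, the two metrics of \cite{Yoo} are
\[
\FDP=V/\theta,\qquad \Pe=\Pb\{\Eh\cap\Ez=\emptyset\}=\Pb\{V=\theta\}.
\]

\subsection{Lists of Fixed Size}
\begin{thm}\label{thm:1}
Let $\theta\ge1$, $n+\theta\le q$ and $X\sim\Bin(n+\theta,\rho)$. Every scheme with $|\Eh|=\theta$ satisfies
\begin{equation}\label{eq:law}
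\Pb\{V\ge v\}\ \ge\ \Pb\{X\ge n+v\},\qquad v=1,\dots,\theta .
\end{equation}
For ZD-Scan with $N=n+\theta$, the left side converges to the right side for every $v$ as $R\to\infty$. In particular, over all schemes,
\[
\inf\Pe=\rho^{\,n+\theta},\qquad \inf\E[\FDP]=\frac{\E(X-n)_+}{\theta}.
\]
\end{thm}

\emph{Remarks:} The optimum does not depend on the number of groups, their size or their covariances. The bound also holds for Gaussian scale mixtures, such as Student amplitudes, because the scales can be revealed to the decoder. Some assumption on the amplitudes is necessary: a signal over a finite alphabet is determined by one exact measurement \cite{RG1}.

As $n,\theta\to\infty$ in fixed proportion, the optimal $\FDP$ converges to
\begin{equation}\label{eq:lim}
\big(\rho-(1-\rho)n/\theta\big)_+ .
\end{equation}
Thus an error-free list has a sharp threshold at $n=\theta\rho/(1-\rho)$. The limit \eqref{eq:lim} also holds when $S$ is a uniform $k$-subset with $k=\rho q$, and $n,\theta$ are proportional to $q$. Indeed, $k$ is the mode of $\Bin(q,\rho)$, so conditioning on $|S|=k$ multiplies the exponentially small lower tail in \eqref{eq:law} by at most $q+1$. For ZD-Scan, $X$ becomes hypergeometric and concentrates at the same mean.

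The paper \cite{Yoo} requires unit-norm columns. The lower bound covers such matrices. The matrix \eqref{eq:scan} can be scaled down and given one extra row that brings every column to unit norm, so as $\sigma\to0$ this requirement costs at most one measurement.

\subsection{Lists of Arbitrary Size}
When the decoder chooses the size of $\Eh$, zero detection becomes support recovery. Define the two error rates and the SNR by
\[
\alpha=\frac{\E V}{\rho q},\qquad
\beta=\frac{\E|\Ez\setminus\Eh|}{(1-\rho)q},\qquad
\SNR=\frac{\E\|Ax\|^2}{\E\|w\|^2},
\]
and put $n_*=\E\min(|S|,n)$.

\begin{thm}\label{thm:2}
Let $D=\min\{n_*,\,n\,\SNR/(1+\SNR)\}$. Every scheme satisfies
\begin{equation}\label{eq:roc}
\alpha+\beta\ge1-\frac{D}{\rho q},\qquad
I(S;y)\le\frac{h(\rho)}{\rho}\,D .
\end{equation}
Conversely, ZD-Scan with $N=q$ and $R\to\infty$ yields schemes approaching any pair $\alpha,\beta\ge0$ with $\alpha+\beta=1-n_*/(\rho q)$. Over all schemes,
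\begin{align*}
\inf\E|\Eh\,\triangle\,\Ez|&=\min\Big\{1,\frac{1-\rho}{\rho}\Big\}\,\E(|S|-n)_+,\\
\sup I(S;y)&=n_*\,h(\rho)/\rho .
\end{align*}
\end{thm}

\emph{Remarks:} For $r=1$, $\rho\le1/2$ and $n/p\to\delta\le\rho$, the optimal support error rate is $\rho-\delta$ and the optimal information per entry is $\delta h(\rho)/\rho$. This replaces the positivity statement of \cite[Thm.~6]{TCVS} by an exact value for $\delta<\rho$, with no assumption on the matrix. At $\delta=\rho$ the optimal error rate is zero, whereas that theorem shows it is positive for free matrices.

For lists of size $\theta$, the first inequality in \eqref{eq:roc} rearranges to the finite-SNR bound $\E[\FDP]\ge\rho-(1-\rho)D/\theta$.

\subsection{Adaptive Measurements}
The authors of \cite{Yoo} suggested using zero detection adaptively. Adaptivity does beat every fixed matrix, but its effect on the mean error rates is limited.

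\begin{thm}\label{thm:3}
\begin{enumerate}
\item Let $q\ge2n+\theta$, and let $\gamma<1$ be the positive root of $\gamma^2=\frac{1+\rho}{8}\gamma+\frac34$. Over adaptive schemes with $|\Eh|=\theta$,
\[
\inf\Pe\le\gamma^{\,n-1}\rho^{\,n+\theta}.
\]
\item Every adaptive scheme satisfies $\alpha+\beta\ge1-2n/(\rho q)$. In particular, if $|\Eh|=\theta$, then
\[
\E[\FDP]\ge\rho-2(1-\rho)n/\theta .
\]
\end{enumerate}
\end{thm}

\section{Numerical Examples}\label{sec:num}
Table~\ref{tab} evaluates the formulas at the dimensions $16\times256$ used in \cite{Yoo}. No simulation is involved.

\begin{table}[h]
\centering
\caption{Limits over all matrices for $n=16$, $p=256$, $r=1$.}\label{tab}
\begin{tabular}{l|ccc}
$\rho$ & $0.5$ & $0.8$ & $0.9$\\\hline
$\inf\Pe$, $\theta=1$ & $7.6\times10^{-6}$ & $0.023$ & $0.17$\\
$\inf\Pe$, $\theta=4$ & $9.5\times10^{-7}$ & $0.012$ & $0.12$\\
Lower bound on $\E[\FDP]$, $\theta=64$ & $0.375$ & $0.75$ & $0.875$\\
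Threshold list size $n(1-\rho)/\rho$ & $16$ & $4$ & $1.8$
\end{tabular}
\end{table}

The experiments in \cite{Yoo} found that lists still contain many zeros at occupancy $0.8$. The table shows how much of this measurements can account for when amplitudes are Gaussian. In a list of $64$, a blind guess contains $20\%$ zeros on average, and no scheme exceeds $25\%$. Short lists can gain far more: for one hole, the error can fall from $0.8$ to $0.023$.

\section{Conclusion}\label{sec:conc}
For Bernoulli--Gaussian signals we determined the optimal law of the number of false discoveries over all matrices and decoders, along with the optimal operating curve, Hamming error and mutual information. In each of these senses, a non-adaptive measurement is worth exactly one occupied channel located. The matrices that approach the limits are very ill-conditioned, and we do not claim that \eqref{eq:roc} is sharp at a fixed SNR. We have also not determined the exact optimum for adaptive schemes, or for channels with unequal occupancies.

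\appendices
\section{Proof of Theorem 1}\label{app:1}
Replace $y$ by $y/\sigma$. Put $M_j=\sigma^{-1}A_jC_j^{1/2}$ and $G_j=M_jM_j^H$. For $T\subseteq[q]$, let $M_T$ be the concatenation of the blocks $M_j$, $j\in T$, and let
\[
\Sigma_T=I+\sum_{j\in T}G_j,\qquad d(T)=\det\Sigma_T .
\]
Given $S=T$, the vector $y$ has density $f_T(y)=F_y(T)/d(T)$, where
\[
F_y(T)=\pi^{-n}\exp(-y^H\Sigma_T^{-1}y).
\]
Let $\mu$ be the law of $S$. Let $\mu_W$ be $\mu$ conditioned on $S\cap W=\emptyset$, which is again a product measure.

\begin{lem}\label{lem:1}
(a) For each $y$, $F_y(T)$ is nondecreasing in $T$.

(b) There are $b_U\ge0$, with $b_U=0$ for $|U|>n$, such that $d(T)=\sum_{U\subseteq T}b_U$ for all $T$.

(c) There are $c_W\ge0$ such that $1/d(T)=\sum_{W\cap T=\emptyset}c_W$ for all $T$.

The numbers $b_U$ and $c_W$ do not depend on $\rho$.
\end{lem}
\begin{proof}
(a) If $T\subseteq T'$, then $\Sigma_T\preceq\Sigma_{T'}$, so $\Sigma_T^{-1}\succeq\Sigma_{T'}^{-1}$.

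(b) Expanding in principal minors gives
\begin{equation}\label{eq:minors}
d(T)=\det(I+M_T^HM_T)=\sum_{\Lambda}\Delta_\Lambda .
\end{equation}
Here $\Lambda$ runs over the sets of columns of $M_T$, and $\Delta_\Lambda\ge0$ is their Gram determinant, with $\Delta_\emptyset=1$. It vanishes when $|\Lambda|>n$. Let $b_U$ be the sum of $\Delta_\Lambda$ over the sets $\Lambda$ that meet exactly the groups in $U$.

(c) Let $\xi\sim\CN(0,I_n)$ and $u_j=\exp(-\xi^HG_j\xi)\in(0,1]$. The Gaussian integral gives
\[
\E\prod_{j\in T}u_j=\pi^{-n}\int e^{-\xi^H\Sigma_T\xi}\,d\xi=\frac1{d(T)}.
\]
Take $c_W=\E\big[\prod_{j\in W}(1-u_j)\prod_{j\notin W}u_j\big]$. Summing over the sets $W$ disjoint from $T$ leaves $\E\prod_{j\in T}u_j$.
\end{proof}

We now define two auxiliary random sets. Given $S=T$, draw $B\subseteq T$ and $Z\subseteq[q]\setminus T$, independently of each other and of $y$, with
\begin{align*}
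\Pb\{B=U\mid S=T\}&=b_U/d(T),\\
\Pb\{Z=W\mid S=T\}&=c_W\,d(T).
\end{align*}
These are probability distributions by Lemma~\ref{lem:1}. The set $Z$ consists of holes, and $|B|\le\min(|S|,n)$.

\emph{Step 1: outside $Z$, there is no evidence of emptiness.}
The joint density of $(S,Z,y)$ at $(T,W,y)$ is
\begin{multline}\label{eq:joint}
\mu(T)\,\mathbf 1\{T\cap W=\emptyset\}\,c_W\,d(T)f_T(y)\\
=c_W(1-\rho)^{|W|}\,\mu_W(T)\,F_y(T).
\end{multline}
So, given $Z=W$ and $y$, the law of $S$ is proportional to $\mu_W(T)F_y(T)$. The Harris inequality \cite{Harris} states that $\E[\phi_1\phi_2]\ge\E\phi_1\,\E\phi_2$ for nondecreasing functions $\phi_1,\phi_2$ of independent bits. Condition also on the decoder's randomness, so that $\Eh$ is fixed. Apply the inequality under $\mu_W$ to $F_y$ and the indicator of $\{|T\cap\Eh|\ge v\}$. This gives
\begin{align*}
\Pb\{V\ge v\mid Z=W,\,y,\,\Eh\}&\ge\Pb\{\Bin(|\Eh\setminus W|,\rho)\ge v\}\\
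&\ge\psi(|W|),
\end{align*}
where $\psi(i)=\Pb\{\Bin((\theta-i)_+,\rho)\ge v\}$ is nonincreasing in $i$. Hence
\begin{equation}\label{eq:step1}
\Pb\{V\ge v\}\ge\E\,\psi(|Z|).
\end{equation}

\emph{Step 2: the size of $Z$.}
The factors $d(T)$ cancel in the joint law of $B$ and $Z$. For disjoint $U$ and $W$, summing over $T$ therefore gives
\[
\Pb\{B=U,Z=W\}=b_Uc_W\,\rho^{|U|}(1-\rho)^{|W|}.
\]
These probabilities sum to one for every value of $\rho$, and $b_U,c_W$ do not depend on $\rho$. Thus
\begin{equation}\label{eq:id}
\sum_{U\cap W=\emptyset}b_Uc_W\,t^{|U|}(1-t)^{|W|}=1,\qquad 0<t<1 .
\end{equation}
Let $\Gamma_m$ be the number of failures before the $m$th success in independent trials with success probability $\rho$, with $\Gamma_0=0$. For $0<s<1$ and $t=1-(1-\rho)s$, we have $\E s^{\Gamma_m}=(\rho/t)^m$. Given $(B,Z)$, draw $\Gamma'$ with the law of $\Gamma_{n-|B|}$, which is possible because $|B|\le n$. Then
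\begin{align*}
\E s^{|Z|+\Gamma'}&=\sum_{U\cap W=\emptyset}b_Uc_W\,\rho^{|U|}(1-t)^{|W|}(\rho/t)^{n-|U|}\\
&=(\rho/t)^n
\end{align*}
by \eqref{eq:id}. So $|Z|+\Gamma'$ has the law of $\Gamma_n$. Since $\Gamma'\ge0$, inequality \eqref{eq:step1} gives $\Pb\{V\ge v\}\ge\E\,\psi(\Gamma_n)$.

In a sequence of trials, the $n$th success occurs at trial $n+\Gamma_n$. After it, $(\theta-\Gamma_n)_+$ of the first $n+\theta$ trials remain. Hence $\E\,\psi(\Gamma_n)=\Pb\{X\ge n+v\}$, which proves \eqref{eq:law}.

\emph{Step 3: ZD-Scan.}
Let $\mathcal G$ be the event that $\|w\|_\infty\le R$ and that $1/R\le|z_j|\le R$ for all $j\in S\cap[N]$. Then $\Pb(\mathcal G)\to1$ as $R\to\infty$. We claim that on $\mathcal G$ every test in Alg.~\ref{alg:scan} is correct.

Suppose that step $j$ starts with $J=S\cap[j-1]$ and $|J|<n$. Then $Q(l)z_l=0$ for all $l<j$, so
\[
s_j-z_j=\sum_{l=j+1}^N\frac{Q(l)}{Q(j)}\epsilon^{\,l-j}z_l+\frac{\sum_m\kappa_mw_m}{L\epsilon^jQ(j)} .
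\]
For $l>j$,
\[
0<\frac{Q(l)}{Q(j)}=\prod_{i\in J}\Big(1+\frac{l-j}{j-i}\Big)\le2^{n(l-j)}.
\]
The first term is therefore at most $R/(5R^2-1)\le1/(4R)$ in modulus. Since $\sum_m|\kappa_m|=\prod_{i\in J}(1+i)\le N^n$ and $Q(j)\ge1$, the second is at most $1/(5R)$. So $|s_j-z_j|<1/(2R)$ and test $j$ is correct. The claim follows by induction.

Take $N=n+\theta$ and $X=|S\cap[N]|$. On $\mathcal G$, if $X\le n$, then $J=S\cap[N]$ and $V=0$. If $X>n$, then $J$ consists of $n$ occupied groups and $\Eh=[N]\setminus J$, so $V=X-n$. Thus $V=(X-n)_+$ on $\mathcal G$. The two infima follow by taking $v=\theta$ and by summing over $v$. \hfill$\square$

\section{Proof of Theorem 2}\label{app:2}
We keep the notation of Appendix~\ref{app:1}. Since $\Pb\{j\notin B\mid S=T\}=d(T-j)/d(T)$,
\begin{equation}\label{eq:EB}
\E|B|=\sum_T\mu(T)\sum_{j\in T}\Big(1-\frac{d(T-j)}{d(T)}\Big).
\end{equation}

\emph{Step 1: $\E|B|\le D$.}
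We have $\E|B|\le n_*$ because $|B|\le\min(|S|,n)$. Given $S=T$, we may generate $B$ by drawing $\Lambda$ in \eqref{eq:minors} with probability $\Delta_\Lambda/d(T)$ and listing the groups it meets. Then $|B|\le|\Lambda|$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M_TM_T^H$. Differentiating $\sum_\Lambda\Delta_\Lambda t^{|\Lambda|}=\prod_i(1+t\lambda_i)$ at $t=1$ gives
\[
\E\big[|\Lambda|\bigm|S=T\big]=\sum_{i=1}^n\frac{\lambda_i}{1+\lambda_i}.
\]
The mean of $\lambda_i$ over $i$ and $S$ is $\SNR$. Jensen's inequality now gives $\E|B|\le n\,\SNR/(1+\SNR)$.

\emph{Step 2: error rates.}
Let $\Pb_T$ denote probability given $S=T$, and let $\TV$ denote total variation distance. For $j\in T$ we have $\mu(T)=\frac{\rho}{1-\rho}\mu(T-j)$. Therefore
\begin{align}
&\rho q(1-\alpha-\beta)\notag\\
&\quad=\sum_T\mu(T)\sum_{j\in T}\big(\Pb_T\{j\notin\Eh\}-\Pb_{T-j}\{j\notin\Eh\}\big)\notag\\
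&\quad\le\sum_T\mu(T)\sum_{j\in T}\TV(f_T,f_{T-j}).\label{eq:tv}
\end{align}
Lemma~\ref{lem:1}(a) says that $f_T\ge\frac{d(T-j)}{d(T)}f_{T-j}$ pointwise. Hence $\TV(f_T,f_{T-j})\le1-d(T-j)/d(T)$, and \eqref{eq:tv} is at most $\E|B|$ by \eqref{eq:EB}.

\emph{Step 3: mutual information.}
Let $\nu$ be the law of $S$ given $(Z,y)$. Then
\begin{multline}\label{eq:mi}
I(S;y)\le I(S;Z,y)=\E\KL(\nu\|\mu)\\
=\E|Z|\log\tfrac1{1-\rho}+\E\KL(\nu\|\mu_Z).
\end{multline}
Differentiating \eqref{eq:id} at $t=\rho$ gives $\E|Z|=\frac{1-\rho}{\rho}\E|B|$. For $\phi\ge0$, write $\Ent(\phi)=\E[\phi\log\phi]-\E\phi\log\E\phi$. By \eqref{eq:joint},
\[
\E\KL(\nu\|\mu_Z)=\sum_Wc_W(1-\rho)^{|W|}\int\Ent_{\mu_W}(F_y)\,dy .
\]
We use two standard facts \cite[Ch.~4]{BLM}. Under a product measure, $\Ent(\phi)$ is at most the sum of the expected entropies in the individual coordinates. Also, $\Ent$ is convex and positively homogeneous, hence subadditive.

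A nondecreasing function of the bit $\mathbf 1\{j\in S\}$, with values $a\le a'$, equals $a+(a'-a)\mathbf 1\{j\in S\}$. By subadditivity its entropy is at most $(a'-a)\rho\log(1/\rho)$. Consequently
\[
\Ent_{\mu_W}(F_y)\le\log\tfrac1\rho\sum_T\mu_W(T)\sum_{j\in T}\big(F_y(T)-F_y(T-j)\big).
\]
Now $\int F_y(T)\,dy=d(T)$, and Lemma~\ref{lem:1}(c) gives
\[
\sum_Wc_W(1-\rho)^{|W|}\mu_W(T)=\mu(T)/d(T).
\]
With \eqref{eq:EB}, this yields $\E\KL(\nu\|\mu_Z)\le\E|B|\log(1/\rho)$. So \eqref{eq:mi} is at most $\E|B|\,h(\rho)/\rho$, which completes the proof of \eqref{eq:roc}.

\emph{Step 4: sharpness.}
Run ZD-Scan with $N=q$. Let $\tau$ be the index of the $n$th occupied group, or $q$ if there is none. On $\mathcal G$, the output is $J=S\cap[\tau]$, and it determines $\tau$. Given $S\cap[\tau]$, the groups after $\tau$ are independently occupied with probability $\rho$. Wald's identity gives $\rho\,\E\tau=n_*$.

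Fix $\eta\in[0,1]$. Declare the groups in $[\tau]\setminus J$ empty, and declare each later group empty with probability $\eta$. As $R\to\infty$,
\[
(\alpha,\beta)\to(\eta,1-\eta)\big(1-n_*/(\rho q)\big).
\]
The Hamming error equals $\rho q\alpha+(1-\rho)q\beta$, and $\rho q-n_*=\E(|S|-n)_+$. This gives the stated infimum.

Finally, $S\cap[\tau]$ has entropy $qh(\rho)-\E(q-\tau)h(\rho)=n_*h(\rho)/\rho$. It takes finitely many values and is decoded from $y$ with probability tending to one. Fano's inequality gives the stated supremum. \hfill$\square$

\section{Proof of Theorem 3}\label{app:3}
\emph{Part 1.}
Let $e_n$ be the probability of error of ZD-Pair with $n$ exact measurements. Then $e_0=\rho^\theta$ and $e_1=\rho^{\theta+1}$. The event $|u|^2>\log16$ has probability $1/16$ if one member of the pair is occupied, and $1/4$ if both are. A pair is therefore abandoned after one measurement with probability
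\[
\frac{2\rho(1-\rho)}{16}+\frac{\rho^2}{4}=\frac{\rho(1+\rho)}8 .
\]
It uses two measurements and yields no zero with probability $3\rho^2/4$. In all other cases a zero is found. The unused groups are independent of the past, so for $n\ge2$,
\[
e_n=\frac{\rho(1+\rho)}8\,e_{n-1}+\frac{3\rho^2}4\,e_{n-2}.
\]
We have $\gamma<1$ because $\frac{1+\rho}8+\frac34<1$. Induction gives $e_n\le\gamma^{n-1}\rho^{n+\theta}$. The algorithm uses at most $2n+\theta$ groups.

With noise, multiply every row by a gain $\omega$, divide the answers by $\omega$, and treat values of modulus below $\omega^{-1/2}$ as zero. Almost surely, for all large $\omega$, every decision agrees with the noiseless one. Hence $\Pe\to e_n$ as $\omega\to\infty$.

\emph{Part 2.}
Condition on the internal randomness of the scheme. The matrix, and hence each $M_j$, is then a function of $y$. Fix $S=T$ and write $x_j=C_j^{1/2}g_j$, where $g=(g_j)_{j\in T}$ is standard complex Gaussian. By the chain rule, the density of $y$ given $g$ is
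\[
\pi^{-n}\exp\big(-\|y-M_T(y)g\|^2\big).
\]
Let $f_T$ again denote the density of $y$ given $S=T$. Given $y$, the vector $g$ is Gaussian with covariance $(I+M_T^HM_T)^{-1}=I-K$, where $0\preceq K\prec I$ and $K$ has rank at most $n$.

Let $m_j$ and $I-K_j$ be the conditional mean and covariance of $g_j$, and let $\ell_j=\tr K_j$. Then $\sum_{j\in T}\ell_j=\tr K\le n$. The law of total variance gives $\E_T\|m_j\|^2=\E_T\ell_j$.

Setting $g_j=0$ produces the model $S=T-j$. By Bayes' rule, $f_{T-j}/f_T$ is the ratio of the posterior to the prior density of $g_j$ at the origin (the Savage--Dickey ratio \cite{Dickey}). Thus
\[
\frac{f_{T-j}(y)}{f_T(y)}=\frac{\exp\big(-m_j^H(I-K_j)^{-1}m_j\big)}{\det(I-K_j)}\ge1-\ell_j-\|m_j\|^2 .
\]
To check the inequality, we may assume that its right side is positive. Then $0\preceq K_j\preceq\ell_jI$ with $\ell_j<1$, and $\det(I-K_j)\le1$. So the ratio is at least $1-\|m_j\|^2/(1-\ell_j)$, which is at least $1-\ell_j-\|m_j\|^2$.

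It follows that
\[
\TV(f_T,f_{T-j})=\E_T\big(1-f_{T-j}/f_T\big)_+\le2\,\E_T\ell_j .
\]
The derivation of \eqref{eq:tv} did not use non-adaptivity, so $\rho q(1-\alpha-\beta)\le2n$. If $|\Eh|=\theta$, the left side equals $(\rho\theta-\E V)/(1-\rho)$, which gives the bound on $\E[\FDP]$. \hfill$\square$

\end{document}
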